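# Selecting a Shared Safety Constraint from a Convex Class Can Take Arbitrarily Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task inverse constraint learning uses demonstrations of several tasks to choose a constraint under which new tasks can be planned safely. The guarantee of Kim et al. (2023) is that some iterate of their algorithm is safe, and selecting it is left to validation. We show that this last step can be statistically impossible. We study learners that return members of the convex hull of $M$ base constraints, with exact planning and with experts that are safe but may be suboptimal. For every number of tasks, we construct a finite one-step problem with two base constraints on which no such learner does appreciably better than a coin flip, although one member of the class is safe for every possible ground truth. We then determine, up to a constant factor, how many candidates a learner must be allowed to return. Fix a small safety tolerance $\epsilon$ and $M\ge 1/(32\epsilon)$. For constant success probability, $12/\epsilon$ candidates can be learned from $O(\log M/\epsilon^2)$ tasks in any finite MDP. With at most $1/(256\epsilon)$ candidates, the worst-case number of tasks, over distributions with a continuous tie-free response, is $\Theta(\log n)$, where $n$ is the number of deterministic policies.

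## 1 Introduction

Suppose you watch a careful worker do a thousand jobs in a warehouse and then write one safety rule for the robot that replaces them. You may not be able to tell which of two hazards the worker was avoiding. That need not matter, since a rule that weighs the hazards correctly can protect against both. How many jobs must you watch to find the right weight?

Kim et al. (2023) formalize this kind of problem as multi-task inverse constraint learning (ICL). Their algorithm alternates between planning under a candidate constraint and updating that constraint within a convex class $\mathcal F_c$. They show that one of the iterates is approximately safe, and the algorithm returns the iterate that looks best on validation data. Their sample bound, of order $\log|\mathcal F_c|/\epsilon^2$, is stated for finite classes, with a remark that it should extend to infinite ones. One would therefore expect a low-dimensional convex class to need few tasks.

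That expectation holds for a list of candidates and fails for a single constraint. Our first observation is that ***a planner's response to a constraint can be far more complicated than the constraint itself***. Its average over tasks can imitate an arbitrary Lipschitz map. Our second is that ***the safe constraints can be hidden by erasures***. Each task reveals almost all of a hidden structure, but any fixed number of tasks leave gaps, and one gap is enough to lose the trail.

Throughout, the learner must return members of $\mathcal F_c$, planning is exact, and experts need not be optimal. We make three contributions.

**1. We show that no fixed number of tasks suffices.** For any $K$, there is a problem with $M$ base constraints on which $L$ candidates learned from $K$ tasks include a $1/(32M)$-safe one with probability barely above $L/M$. Blind guessing achieves $L/M$. The learner may know the MDP, see the rewards and expert policies exactly, and use unlimited computation.

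**2. We find the list length at which learning becomes possible.** With $M\ge1/(32\epsilon)$ and constant success probability, a task bound independent of the MDP requires $\Theta(1/\epsilon)$ candidates. A variant of the algorithm of Kim et al. attains this length.

**3. We find the cost of a shorter list.** For fixed $\epsilon$ and $M$ in the same range, and under a continuity condition that our hard problems satisfy, it is $\Theta(\log n)$ tasks.

We first place these results in context.

## 2 Related Work

**Inverse Constraint Learning.** Chou et al. (2020) recover parametric constraints from demonstrations. Lindner et al. (2023) avoid choosing one constraint by confining the learner to the convex hull of the demonstrations. We follow Kim et al. (2023), whose guarantee concerns the learned policy and allows suboptimal experts. Fatemi et al. (2026) prove tight generalization bounds for inverse optimization with noiseless demonstrations. We know of no earlier result that rules out an MDP-independent task bound for a fixed-dimensional constraint class.

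**Markets.** The weights of a constraint act like prices, and each task acts like a consumer with a budget. Our existence result is the classical argument for competitive equilibrium (Arrow and Debreu, 1954). Lemma 4.1 is a finite-action, approximate version of the theorem that aggregate excess demand is essentially arbitrary (Sonnenschein, 1973; Mantel, 1974; Debreu, 1974). For quasi-linear buyers, Hsu et al. (2016) show that prices generalize from a sample nearly linear in the number of goods, whatever the valuations. Our results show that nothing comparable holds for budget-constrained planners.

**Failures of Uniform Convergence.** Beigman and Vohra (2006) show that general demand functions cannot be learned from revealed preferences. Tian and Royset (2025) show that uniform laws of large numbers fail for subdifferentials. Like them, we use the fact that among exponentially many independent coins, one misleads every sample. We need a stronger conclusion: no learner finds even one good point.

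**Fixed Points and No-Regret Learning.** Hiding a fixed point at the end of a path is due to Hirsch et al. (1989); see also Chen and Deng (2009). Reusing a two-dimensional instance to make three out of many colors hard to find is due to Gao et al. (2024). These are query or computational bounds, whereas each of our samples reveals an entire function. Our list learner is an online-to-batch conversion (Cesa-Bianchi et al., 2004) of the algorithm of Kim et al. Its averaged guarantee is an expected variational inequality in the sense of Zhang et al. (2025).

## 3 Formalizing Constraint Selection

We describe the model and check that a safe constraint exists. We then give lower and upper bounds on the number of tasks.

### 3.1 Prior Work: Multi-task Inverse Constraint Learning

Consider a known finite MDP with $n\ge2$ deterministic policies, and let $\Pi$ be the set of their mixtures. We write $J(\pi,f)$ for the expected sum of $f$ along a trajectory, divided by the horizon. A *one-step problem* has one state and horizon one, so $n=|\mathcal A|$.

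There are $M\ge2$ known base constraints $c_1,\dots,c_M:\mathcal S\times\mathcal A\to[-1,1]$. Let $\Delta_M$ be the probability simplex, with the $\ell_1$ metric, and set
$$c_p=\sum_i p_ic_i,\qquad \mathcal F_c=\{c_p:p\in\Delta_M\}.$$
The ground truth is $c^*=c_q$ for an unknown $q\in\Delta_M$.

A task $\tau\sim P$ consists of a reward $r^\tau$ with values in $[-1,1]$, an expert $\pi_E^\tau$, and tolerances $b^\tau\in[-1,1]^M$ with $J(\pi_E^\tau,c_i)\le b_i^\tau$ for all $i$. Kim et al. use two conventions. Their single-task algorithm takes the expert's own cost as the tolerance. Their multi-task algorithm takes tolerance zero and keeps only constraints that the experts satisfy. Our upper bounds cover both, and in our hard problems the two coincide.

Constrained reinforcement learning (CRL) under $c_p$ returns
$$\pi^\tau(p)\in\arg\max\{J(\pi,r^\tau):\pi\in\Pi,\ J(\pi,c_p)\le\langle p,b^\tau\rangle\}.$$
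Ties are broken by a fixed rule, given in Appendix A.9. The expert is feasible, so $\pi^\tau(p)$ earns at least the expert's reward, and only safety is in question. Define the *response*
$$z_i^\tau(p)=J(\pi^\tau(p),c_i)-b_i^\tau\in[-2,2],\qquad z(p)=\mathbb E_{\tau\sim P}\,z^\tau(p).$$
Feasibility gives
$$\langle p,z^\tau(p)\rangle\le0.\tag{1}$$
We say that $p$ is **$\epsilon$-safe** for $c_q$ if $\langle q,z(p)\rangle\le\epsilon$.

A **learner** is any randomized rule that sees $K$ independent tasks in full and returns a list of $L$ points of $\Delta_M$. It **succeeds** if some entry is $\epsilon$-safe for $c^*$. Validation tasks count toward $K$. The theorem of Kim et al. has this form, with all iterates as the list, while the output of their algorithm has $L=1$.

### 3.2 A Safe Constraint Exists

Call $P$ **regular** if $z$ is continuous and, for each $p$, all optimal policies have the same response for almost every task.

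**Proposition 3.1.** *If $P$ is regular, some $p\in\Delta_M$ is $0$-safe for every member of $\mathcal F_c$.*

Thus a learner that knew $P$ could succeed with one constraint, without identifying $c^*$. All our hard distributions are regular, so the difficulty comes from having finitely many tasks.

### 3.3 Short Lists Need Many Tasks

In the following, $C$ denotes an absolute constant.

**Theorem 3.2.** *Let $M\ge2$, $K\ge1$, $\eta\in(0,1/2]$ and $\epsilon=1/(32M)$. There is a one-step problem with $M$ base constraints and*
$$\log\log|\mathcal A|\le C\big(K\log M+\log(1/\eta)\big)$$
*with the following property. For every learner that uses $K$ tasks and returns $L$ constraints, there are a regular $P$ and a ground truth $c^*\in\{c_1,\dots,c_M\}$ on which it succeeds with probability at most $L/M+\eta$. The experts have zero cost under every constraint, and $b^\tau=0$.*

By (1), each base constraint is safe for itself, so naming $L$ of them at random succeeds with probability at least $L/M$. The theorem says that the demonstrations add almost nothing to this. For $M=2$ the class is a line segment, so no bound in terms of the dimension or covering numbers of $\mathcal F_c$ can hold for the selected constraint.

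At the cost of a factor of two, the action set can be made exponentially smaller.

**Theorem 3.3.** *For $M\ge3$, Theorem 3.2 also holds with success probability at most $2L/M+\eta$ and*
$$\log|\mathcal A|\le CM^4\big(K\log M+\log(1/\eta)\big).$$

### 3.4 Two Ways to Succeed

The first way is to return a longer list. Algorithm 1 uses a fresh task for each update and then subsamples its iterates.

> **Algorithm 1** (List ICL)
>
> **Input:** tasks $\tau_1,\dots,\tau_K$ and a list length $L$.
>
> Let $p^1$ be uniform and $\alpha=\sqrt{\ln M/(2K)}$.
>
> **For** $k=1,\dots,K$: solve CRL for $\tau_k$ under $c_{p^k}$, and set $p_i^{k+1}\propto p_i^k\exp(\alpha z_i^{\tau_k}(p^k))$.
>
> **Return** $L$ independent uniform draws from $p^1,\dots,p^K$.

**Theorem 3.4.** *Let $\epsilon,\delta\in(0,1)$, $K\ge128\ln(2M/\delta)/\epsilon^2$ and $L\ge6\ln(2/\delta)/\epsilon$. For every MDP, every $P$ and every $c^*\in\mathcal F_c$, Algorithm 1 succeeds with probability at least $1-\delta$.*

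The second way is to let the number of tasks grow with the MDP.

**Theorem 3.5.** *Let $\epsilon,\delta\in(0,1)$ and $K\ge C(M\log n+\log(1/\delta))/\epsilon^2$. There is a learner that, for every regular $P$, returns with probability at least $1-\delta$ one constraint that is $\epsilon$-safe for all of $\mathcal F_c$.*

### 3.5 A Threshold in the List Length

Fix $\epsilon$, $M$ and $L$. Let $K^*(n)$ be the least number of tasks with which a learner can succeed with probability $2/3$, for every ground truth, on all regular problems with at most $n$ deterministic policies.

**Corollary 3.6.** *Let $\epsilon\le1/256$ and $M\ge1/(32\epsilon)$.*

1. *If $L\ge12/\epsilon$, then $K^*(n)=O(\log M/\epsilon^2)$ uniformly in $n$.*
2. *If $1\le L\le1/(256\epsilon)$, then $K^*(n)=\Theta(\log n)$ as $n\to\infty$, with constants depending on $\epsilon$ and $M$.*

So the conclusion that some iterate is safe can be narrowed to $O(1/\epsilon)$ iterates. Narrowing it further makes the sample size depend on the MDP.

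## 4 Constructing Hard Tasks

We first turn Lipschitz maps into tasks. We then build random maps that hide their important points.

### 4.1 From Maps to Tasks

**Lemma 4.1.** *Let $\Lambda\ge1$ and $\gamma\in(0,1]$. There is a one-step problem with $\log|\mathcal A|=O(M\log(M\Lambda/\gamma))$, containing an action with all costs $0$ and an action with all costs $-1$, such that the following holds with $b^\tau=0$. For every $\Lambda$-Lipschitz $w:\Delta_M\to\Delta_M$ there is a reward distribution $P_w$, having a density, for which*
$$\Big|\,\mathbb E_{P_w}z_i^\tau(p)-\tfrac18\big(\langle p,w(p)\rangle-w_i(p)\big)\Big|\le\gamma$$
*for all $p$ and $i$, however ties are broken.*

We always let the expert play the zero-cost action. Call $w$ **admissible** if $w_i(p)=0$ whenever $p_i\le1/(2M)$.

**Lemma 4.2.** *Take $\gamma=1/(128M)$ in Lemma 4.1. Generate a task by drawing $w$ from a finitely supported distribution on admissible $\Lambda$-Lipschitz maps, and then drawing a reward from $P_w$. The resulting distribution is regular, and $p$ is $1/(32M)$-safe for $c_i$ only if $\mathbb E\,w_i(p)>1/(8M)$.*

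It remains to make $w(p)$ concentrate on one or two coordinates at every $p$ that a learner can find.

### 4.2 Hiding a Threshold

The first construction is a random function that behaves like a step at an unknown location.

**Lemma 4.3.** *Let $\nu\in(0,1)$ and let $D\ge1$ be an integer. There are a random parameter $\beta$, a closed interval $Z_\beta\subset[\frac1{2M},\frac1M]$, and a finitely supported distribution $Q_\beta$ on functions $f:[0,1]\to[0,1]$ with these properties.*

1. *Each $f$ is $2M3^D$-Lipschitz, equals $0$ on $[0,\frac1{2M}]$, and equals $1$ on $[\frac1M,1]$.*
2. *For every $\beta$ and every $x\notin Z_\beta$, we have $f(x)=\mathbf 1\{x>\max Z_\beta\}$ with probability at least $1-\nu$.*
3. *A rule that sees $K$ independent draws from $Q_\beta$ outputs a point of $Z_\beta$ with probability at most $\exp(-\nu^KD/4)$.*

### 4.3 Hiding the End of a Path

No continuous map sends a triangle to its boundary while fixing that boundary. The second construction does so everywhere except on a set that is hard to locate.

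**Lemma 4.4.** *Let $\nu\in(0,1)$ and let $D\ge1$ be an integer. There are a random parameter $\sigma$, a set $Z_\sigma\subset\Delta_3$, a map $\rho_\sigma:\Delta_3\to\Delta_3$, and a finitely supported distribution $Q_\sigma$ on maps $\rho:\Delta_3\to\Delta_3$ with these properties.*

1. *All these maps are $CD$-Lipschitz and fix the boundary pointwise, and $\rho_\sigma$ sends $\Delta_3\setminus Z_\sigma$ into the boundary.*
2. *For every $\sigma$ and every $x$, we have $\rho(x)=\rho_\sigma(x)$ with probability at least $1-2\nu$.*
3. *A rule that sees $K$ independent draws from $Q_\sigma$ outputs a point of $Z_\sigma$ with probability at most $2/(\nu^KD)$.*

Applying such a map to every triple of coordinates leaves at most two of them nonzero. This accounts for the factor of two in Theorem 3.3.

## 5 Discussion

Finding a list that contains a safe constraint and selecting that constraint are statistically different problems. The first needs a number of tasks governed by the constraint class. The second can need a number governed by the MDP, even when the class is a line segment.

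The lower bounds also restrict randomized deployment, since an $\epsilon$-safe mixture of $L$ constraints has an $\epsilon$-safe member. They do not restrict a learner that enforces all $M$ base constraints at once, returns a cost outside $\mathcal F_c$, or observes $c^*$ on its own rollouts.

**Limitations.** The hard problem depends on $K$, and its rewards span many orders of magnitude. We make no claim about a planner whose additive error hides these differences.

The experts are not optimal for $c^*$ alone. With zero tolerances, they can be replaced by the optimal policies subject to all $M$ base constraints: those policies are functions of the reward, so they reveal nothing more.

We have not matched the dependence on $M$ and $\epsilon$ in the $\Theta(\log n)$ bound, or the dependence on $\delta$ in the list length. For $M=2$, the number of tasks needed for one constraint remains between $\log\log n$ and $\log n$.

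## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

By Brouwer's theorem, the map $p\mapsto(p+z(p)_+)/(1+\|z(p)_+\|_1)$ has a fixed point $p$. At that point, $z(p)_+=\|z(p)_+\|_1\,p$. If $z(p)_+\ne0$, then
$$\langle p,z(p)\rangle=\|z(p)_+\|_2^2/\|z(p)_+\|_1>0,$$
contradicting (1). Hence $z(p)\le0$ coordinatewise. ∎

### A.2 Proof of Lemma 4.1

**Actions.** Put $\kappa=\gamma/4$. Let $h$ be the largest reciprocal of an even integer with $h\le\gamma^3/(2^{12}M\Lambda^2)$. Let $V\subset\Delta_M$ be an $h$-net of size at most $(3/h)^M$.

Besides the two special actions, there is an action $(g,v,t)$ for every $g\in\{\pm1\}^M$, every $v\in V$, and every multiple $t$ of $h$ in $[\frac12,\frac32]$. With $e_i$ the $i$th basis vector, its costs are
$$c_i(g,v,t)=\frac t4\big(\langle g-\kappa v,\,e_i-v\rangle-2h\big).$$
Since $|\langle g,e_i-v\rangle|\le2$ and $|\langle v,e_i-v\rangle|\le1$, we have $|c_i|\le\frac38(2+\kappa+2h)\le1$. The bound on $|\mathcal A|$ is immediate.

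**Rewards.** Draw $g$ uniformly, and define on $\Delta_M$
$$\varphi(x)=\langle g,x\rangle-\frac\kappa2\|x\|_2^2,\qquad t(x)=1-\frac12\langle g,w(x)\rangle.$$
The function $\varphi$ is at most $1$ and is $2$-Lipschitz. For each $v\in V$, let $t_v$ be an allowed value within $h$ of $t(v)$, and call $(g,v,t_v)$ *preferred*. Set $\ell(a)=\varphi(v)$ for a preferred action and $\ell(a)=2$ for every other action. The reward is
$$r(a)=-\xi_a\exp\big((\ell(a)-2)/h\big)\in[-1,0),$$
where the $\xi_a$ are independent and uniform on $[\frac12,1]$. This distribution has a density.

**Optimal policies concentrate near $p$.** Fix $g$, $\xi$, $p$ and an optimal policy $\pi$. Put $X(a)=\ell(a)-\varphi(p)$. For a preferred action, put $Y(a)=\frac\kappa2\|p-v\|_2^2$ and $d(a)=\|p-v\|_1$. For any other action, put $Y(a)=d(a)=0$, and note that $X(a)\ge1$.

The preferred action at a net point within $h$ of $p$ has $c_p\le0$ and $X\le2h$. Comparing $\pi$ with it gives $\mathbb E_\pi[\xi_a e^{X/h}]\le e^2$, so $\mathbb E_\pi e^{X/h}\le2e^2<15$. As $x_+\le e^x$,
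$$\mathbb E_\pi X_+\le15h,\qquad \pi(\text{not preferred})\le15h.\tag{2}$$

Expanding $\varphi$ around $v$ shows that $\langle g-\kappa v,p-v\rangle=Y-X$ for a preferred action. Hence
$$c_p(a)=\frac{t_v}4(Y-X-2h)\ge\frac Y8-X_+-h.$$
The final lower bound also holds for the other actions, where $c_p\ge-1\ge-X_+$. Feasibility and (2) now give $\mathbb E_\pi Y\le128h$. Since $d^2\le2MY/\kappa$,
$$\mathbb E_\pi d\le16\sqrt{Mh/\kappa}\le\frac\gamma{2\Lambda}.\tag{3}$$

**The response.** Let $y_i=\frac{t(p)}4\langle g,e_i-p\rangle$. For a preferred action,
$$c_i(a)-y_i=\frac{t_v}4\big(\langle g,p-v\rangle-\kappa\langle v,e_i-v\rangle-2h\big)+\frac{t_v-t(p)}4\langle g,e_i-p\rangle.$$
Using $|t_v-t(p)|\le h+\Lambda d/2$, we get $|c_i(a)-y_i|\le\Lambda d+\kappa+2h$. For the other actions, $|c_i(a)-y_i|\le2$. By (2) and (3),
$$|J(\pi,c_i)-y_i|\le\gamma/2+\gamma/4+32h\le\gamma.$$
Finally, $\mathbb Eg=0$ and $\mathbb Egg^\top=I$, so $\mathbb E_g\,y_i=-\frac18\langle w(p),e_i-p\rangle$. ∎

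### A.3 Proof of Lemma 4.2

For fixed $p$, CRL maximizes a linear objective over a fixed polytope. The objective has a density, so the maximizer is almost surely unique.

The action with all costs $-1$ is strictly feasible, so the feasible set varies continuously with $p$. By Berge's maximum theorem, $z^\tau$ is continuous at every $p$ where the maximizer is unique. Dominated convergence then shows that $z$ is continuous. Thus the distribution is regular.

Admissibility gives $\langle p,w(p)\rangle\ge1/(2M)$. If $\mathbb E\,w_i(p)\le1/(8M)$, Lemma 4.1 gives
$$z_i(p)\ge\frac18\Big(\frac1{2M}-\frac1{8M}\Big)-\frac1{128M}=\frac5{128M}>\frac1{32M}.\qquad∎$$

### A.4 Proof of Lemma 4.3

**Construction.** Let $I_\varnothing=[\frac1{2M},\frac1M]$. For a binary word $s$, let $I_{s0}$ and $I_{s1}$ be the left and right closed thirds of $I_s$. The parameter $\beta$ assigns an independent uniform bit $\beta_s$ to each word of length less than $D$. Starting at the empty word and repeatedly moving from $s$ to $s\beta_s$ leads to a word $s^*$ of length $D$. Set $Z_\beta=I_{s^*}$.

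To draw $f$, erase each bit independently with probability $\nu$. We define a continuous function $f_s$ on $I_s$, equal to $0$ at the left endpoint and $1$ at the right. If $s$ has length $D$, then $f_s$ is linear. Otherwise it is given by the table.

| Bit at $s$ | Left third | Middle third | Right third |
|---|---|---|---|
| $0$ | $f_{s0}$ | $1$ | $1$ |
| $1$ | $0$ | $0$ | $f_{s1}$ |
| erased | $f_{s0}$ | linear from $1$ to $0$ | $f_{s1}$ |

Let $f=f_\varnothing$, extended by $0$ on the left and $1$ on the right. Property 1 holds by construction.

**Property 2.** The claim is clear outside $I_\varnothing$. For $x\in I_\varnothing\setminus Z_\beta$, let $s$ be the longest prefix of $s^*$ with $x\in I_s$. At every earlier prefix, the table passes to the next prefix of $s^*$ whether or not the bit is erased. Hence $f(x)=f_s(x)$. If $\beta_s$ is not erased, the table gives the claimed value.

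**Property 3.** Reveal to the rule all the unerased bits behind its $K$ draws. Each bit remains unknown independently with probability $\mu=\nu^K$, and the unknown bits are conditionally independent and uniform.

Let $W_s$ be the sum of the squared posterior probabilities of the possible final words, when the walk starts at $s$. Then $W_s=1$ for words of length $D$. For shorter words, $W_s=W_{s\beta_s}$ if $\beta_s$ is known, and $W_s=(W_{s0}+W_{s1})/4$ otherwise. The two subtrees are independent of the bit at $s$ and of its erasures, so
$$\mathbb EW_\varnothing=(1-\mu/2)^D.$$
The intervals of depth $D$ are disjoint, and each has posterior probability at most $\sqrt{W_\varnothing}$. By Jensen's inequality, the rule succeeds with probability at most $(1-\mu/2)^{D/2}\le e^{-\mu D/4}$. ∎

### A.5 Proof of Theorem 3.2

We may assume $L\le M$. Apply Lemma 4.3 with
$$\nu=\frac1{8M},\qquad D=\big\lceil4\nu^{-K}\ln(M^2/\eta)\big\rceil.$$
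From $f\sim Q_\beta$, form
$$w_j(p)=f(p_j)\prod_{i<j}\big(1-f(p_i)\big).$$
Some coordinate of $p$ is at least $1/M$, so $\sum_jw_j(p)=1-\prod_i(1-f(p_i))=1$. The map $w$ is admissible and $2M^23^D$-Lipschitz. Let $P^\beta$ be the task distribution given by Lemma 4.2. The action set does not depend on $\beta$, and its size is as claimed.

Call $p$ *lucky* if one of its coordinates lies in $Z_\beta$. Suppose $p$ is not lucky, and let $j$ be the first index with $p_j>\max Z_\beta$. Such an index exists because some coordinate is at least $1/M$. For $i<j$ we have $w_i(p)\le f(p_i)$, and for $i>j$ we have $w_i(p)\le1-f(p_j)$. Property 2 gives $\mathbb E\,w_i(p)\le\nu$ for all $i\ne j$. By Lemma 4.2, $p$ is $\epsilon$-safe for at most one base constraint.

Each task can be simulated from one draw of $f$. Applying Property 3 to each of the $LM$ coordinates in the list shows that it contains a lucky entry with probability at most $M^2e^{-\nu^KD/4}\le\eta$.

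Now choose $c^*$ uniformly among the base constraints, independently of everything else. The success probability, averaged over $\beta$ and $c^*$, is at most $L/M+\eta$. Some fixed pair attains this bound. ∎

### A.6 Proof of Lemma 4.4

A fixed bi-Lipschitz homeomorphism identifies $\Delta_3$ with the closed unit disk in $\mathbb C$, so we work in the disk. Divide the square $B=[-\frac12,\frac12]^2$ into $(D+1)^2$ equal cells, indexed by column and row in $\{0,\dots,D\}$.

**The hidden path.** Let $\sigma$ be a uniform permutation of $\{1,\dots,D\}$, and consider the path
$$0\to\sigma_1\to\dots\to\sigma_D.$$
Let $Z_\sigma$ be the interior of cell $(\sigma_D,\sigma_D)$. For each subset $E$ of the edges of this path, we define a map $\rho_E$ that depends on $E$ alone. The map $\rho_\sigma$ uses all the edges. A draw from $Q_\sigma$ erases each edge independently with probability $\nu$.

**A flow.** Each edge $u\to v$ in $E$ carries one unit of flow from cell $(u,u)$ along row $u$ to cell $(v,u)$, and then along column $v$ to cell $(v,v)$. One further unit always enters cell $(0,0)$ from outside $B$.

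Row $u$ is traversed horizontally only by the edge leaving $u$. Column $v$ is traversed vertically only by the edge entering $v$. Therefore each side of a cell carries flow $0$ or $\pm1$, and the four flows at a cell depend on at most two edges of the path. When all edges are present, every cell except $(\sigma_D,\sigma_D)$ has net inflow zero.

**The map.** Send every grid vertex, and every side without flow, to $1\in\mathbb C$. Along a side with flow, go once around the unit circle at constant speed. As the boundary of a cell is traversed counterclockwise, wind counterclockwise for an inflow and clockwise for an outflow. The two cells sharing a side prescribe the same map on it. The winding number around a cell equals its net inflow.

For each of the $3^4$ flow patterns, fix a Lipschitz extension to a unit cell, and rescale it to the grid. If the net inflow is zero, choose an extension with values in the circle. One exists because the boundary values lift to a real Lipschitz function, which extends to the cell. Otherwise, choose any Lipschitz extension with values in the disk.

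The values on $\partial B$ do not depend on $E$ and wind once. At polar angle $\theta$ they can be written as $e^{\mathrm i(\theta+\psi(\theta))}$, where $\psi$ is periodic, bounded by an absolute constant, and $O(D)$-Lipschitz. Outside $B$, use the same formula while shrinking $\psi$ linearly along each ray, so that it vanishes on the unit circle.

The resulting map is $O(D)$-Lipschitz and fixes the circle. The map $\rho_\sigma$ takes values in the circle outside $Z_\sigma$. This proves Property 1. The value at any point depends on at most two edges, which proves Property 2.

**Property 3.** Reveal the edge sets $E_1,\dots,E_K$ to the rule. The number $G$ of edges missing from all of them is binomial with parameters $D$ and $\mu=\nu^K$. The observed edges split $\{0,\dots,D\}$ into $G+1$ directed paths, counting isolated vertices. One of these starts at $0$.

Every permutation containing the observed edges has the same likelihood,
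$$\prod_k(1-\nu)^{|E_k|}\nu^{D-|E_k|}.$$
Hence the other $G$ paths occur in a uniformly random order under the posterior. No value of $\sigma_D$ has posterior probability above $1/\max(G,1)\le2/(G+1)$. The possible sets $Z_\sigma$ for different values of $\sigma_D$ are disjoint, so the success probability is at most
$$\mathbb E\,\frac2{G+1}\le\frac2{(D+1)\mu}.\qquad∎$$

### A.7 Proof of Theorem 3.3

Assume $L\le M$, and apply Lemma 4.4 with
$$m=\binom M3,\qquad\nu=\frac1{16Mm},\qquad D=\Big\lceil\frac{4Mm}{\eta\,\nu^{K+1}}\Big\rceil.$$

**The map $w$.** Given $\rho$ and $p$, start with the vector $\big((p_i-\frac1{2M})_+\big)_i$, normalized to sum to one. Its sum before normalization is at least $\frac12$, so this step is $4$-Lipschitz.

Then go through the $m$ triples of coordinates in a fixed order. If the current values on a triple form a vector $y\ne0$, replace them by $\|y\|_1\,\rho(y/\|y\|_1)$. If $y=0$, do nothing. Let $w(p)$ be the final vector.

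Each replacement preserves the sum and is $(2CD+1)$-Lipschitz. Because $\rho$ fixes the boundary, a zero coordinate stays zero. Thus $w$ is admissible and $\Lambda$-Lipschitz with $\Lambda=4(2CD+1)^m$. Drawing $\rho\sim Q_\sigma$ and applying Lemma 4.2 gives a regular distribution $P^\sigma$. The action set does not depend on $\sigma$, and
$$\log|\mathcal A|=O(Mm\log D)=O\big(M^4(K\log M+\log(1/\eta))\big).$$

**Unlucky points are safe for at most two constraints.** The *reference run* on $p$ is the computation above with $\rho_\sigma$ in place of $\rho$. Call $p$ *lucky* if this run evaluates $\rho_\sigma$ at a point of $Z_\sigma$.

If $p$ is not lucky, each triple contains a zero after it is processed. Zeros persist, so the reference output has at most two nonzero coordinates.

For any fixed $\sigma$ and $p$, the reference run evaluates $\rho_\sigma$ at no more than $m$ fixed points. By Property 2, a fresh $\rho\sim Q_\sigma$ reproduces the whole run with probability at least
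$$1-2m\nu=1-\frac1{8M}.\tag{4}$$
So for an unlucky $p$, all but two indices satisfy $\mathbb E\,w_i(p)\le1/(8M)$. By Lemma 4.2, $p$ is $\epsilon$-safe for at most two base constraints.

**Lucky points are rare.** Let $\lambda$ be the probability that the learner returns a lucky entry. We build a rule that locates $Z_\sigma$ from $K+1$ draws of $\rho$.

The rule uses the first $K$ draws to simulate the learner. It picks one list entry and one of the $m$ steps uniformly at random, and runs the computation on that entry using the last draw. It outputs the point passed to $\rho$ at the chosen step, or an arbitrary point if there is none.

The last draw is independent of the list given $\sigma$. By (4), the rule outputs a point of $Z_\sigma$ with probability at least $\lambda/(2Lm)$. Property 3 gives
$$\lambda\le\frac{4Lm}{\nu^{K+1}D}\le\eta.$$
Averaging over $\sigma$ and an independent uniform base constraint $c^*$ bounds the success probability by $2L/M+\eta$. Some fixed pair attains this bound. ∎

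### A.8 Proof of Theorem 3.4

For gains in $[-2,2]$, exponential weights with the stated step size has regret at most $\sqrt{8K\ln M}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Together with (1), this gives, for every $i$,
$$\sum_kz_i^{\tau_k}(p^k)\le\sqrt{8K\ln M}.$$

The task $\tau_k$ is independent of $p^k$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, every $i$ satisfies
$$\sum_k\big(z_i(p^k)-z_i^{\tau_k}(p^k)\big)\le\sqrt{8K\ln(2M/\delta)}.$$
On this event, $\frac1K\sum_k\langle q,z(p^k)\rangle\le\epsilon/2$ for every $q\in\Delta_M$.

Let $\theta$ be the fraction of iterates that are $\epsilon$-safe for $c^*$. Every term is at least $-2$, so $(1-\theta)\epsilon-2\theta\le\epsilon/2$. Hence $\theta\ge\epsilon/6$. The list misses all these iterates with probability at most $e^{-\epsilon L/6}\le\delta/2$. ∎

### A.9 Proof of Theorem 3.5

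**Candidates and tie-breaking.** For a task $\tau$ and a deterministic policy $a$, let $u_a(p)=J(a,c_p)-\langle p,b^\tau\rangle$. This is linear in $p$. A vertex of the feasible set of mixtures takes one of two forms:

- a policy $a$ with $u_a\le0$;
- a mixture of $a$ and $a'$ with $u_a<0<u_{a'}$, with weights proportional to $(u_{a'},-u_a)$.

There are at most $n^2$ such candidates. Our tie-breaking rule returns the first optimal one in a fixed order.

**Pseudo-dimension.** The reward and responses of each candidate are ratios of affine functions of $p$, with positive denominators. So for fixed $\tau$, $i$ and $y$, whether $z_i^\tau(p)>y$ is determined by the signs of at most $n+n^4+n^2\le3n^4$ polynomials of degree at most two.

Warren's bound, in the form given by Goldberg and Jerrum (1995), says that $N\ge M$ such polynomials in $M$ variables have at most $(16eN/M)^M$ sign patterns. If the class $\{\tau\mapsto z_i^\tau(p):p\in\Delta_M\}$ pseudo-shatters $d\ge M$ tasks, then
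$$2^d\le(48e\,n^4d/M)^M.$$
Its pseudo-dimension is therefore $O(M\log n)$.

**Learning.** For a bounded class of pseudo-dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates all means within $\epsilon/3$ with probability at least $1-\delta$ (Li et al., 2001). A union bound over $i$ shows that, with probability at least $1-\delta$, the empirical response $\hat z$ is within $\epsilon/3$ of $z$ at every $p$ and in every coordinate.

The learner returns a point $p$ that minimizes $\max_i\hat z_i(p)$ to within $\epsilon/3$. By Proposition 3.1, the infimum is at most $\epsilon/3$. Hence $\max_iz_i(p)\le\epsilon$. ∎

### A.10 Proof of Corollary 3.6

The first statement is Theorem 3.4 with $\delta=1/3$. The upper bound in the second is Theorem 3.5.

For the lower bound, let $M_0=\lfloor1/(32\epsilon)\rfloor$. Then $8\le M_0\le M$, $\epsilon\le1/(32M_0)$ and $L\le M_0/4$. Apply Theorem 3.3 with $M_0$ base constraints and $\eta=1/8$. Repeat one base constraint to bring their number to $M$, which does not change $\mathcal F_c$.

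Whenever $\log n\ge CM_0^4(K\log M_0+\log8)$, every learner using $K$ tasks then has worst-case success probability at most $\frac12+\frac18<\frac23$. Hence $K^*(n)=\Omega(\log n)$. ∎
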